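\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathbb W}
\newcommand{\A}{\mathbb A}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\Z}{\boldsymbol Z}
\newcommand{\V}{\boldsymbol V}
\newcommand{\J}{\boldsymbol J}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}
\title{A Sharp Critical Bandwidth for Modal Tensor Regression\\ with Gaussian Predictors in Growing Dimension}
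\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal regression describes the most probable value of a response and has recently been extended to tensor predictors. Its standard theory fixes the number $d$ of parameters and requires the bandwidth to satisfy $nh^5\to\infty$. We determine what replaces this condition when $d$ grows. We study the maximizer of the Gaussian-kernel objective over a linear space of tensors, or over tensors of given Tucker rank when the true singular values are much larger than $h$. The predictor is Gaussian with a well-conditioned covariance. The conditional error density is twice continuously differentiable with a well-separated mode, and may be skewed, heavy-tailed and heteroscedastic. When $d\to\infty$, $d/n\to0$ and $nh^5/d\to\lambda\in(0,\infty)$, there is a phase transition at $\lambda_c=3\bar g/(8\sqrt\pi\kappa^2)$, where $\bar g$ and $\kappa$ are the average height and curvature of the error density at its mode. For every $\lambda$, Lipschitz functionals of the estimation error behave like those of a Gaussian tensor with an explicit variance. The classical variance formula is exact if and only if $\lambda\ge\lambda_c$. Above $\lambda_c$, all stationary points near the truth are asymptotically equivalent to the global maximizer, and so are the limits of the modal EM algorithm started near the truth. Below $\lambda_c$, resampling an arbitrarily small fixed fraction of the data moves the estimator by at least a fixed multiple of its error, and no estimator that is stable under resampling approximately maximizes the objective.
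\end{abstract}

\section{Introduction}

Images, multichannel signals and hour-by-variable records are naturally stored as tensors. Regression on such predictors becomes feasible when the coefficient has low rank \citep{zhou} or lies in a reduced space \citep{zhangli,sun}. The number $d$ of free parameters is often still large after the reduction. The air-quality analysis of \citet{han}, for example, retains 64 tensor parameters for 192 observations.

Modal regression targets the peak of the conditional density by maximizing a kernel estimate, with bandwidth $h$, of the residual density at zero \citep{lee,kemp,yao}. \citet{han} brought it to tensor predictors and proved that a local maximizer converges at rate $n^{-2/7}$. The standard theory for smooth kernels fixes $d$ and assumes at least $nh^5\to\infty$. This makes the sample Hessian consistent, so that the objective is locally a concave parabola. Two questions remain. The first is the distribution of the estimator when $d$ is large; \citet{han} list uncertainty quantification for the coefficient and its subspaces as an open direction. The second is whether the modal EM (MEM) algorithm reaches the global maximizer, which is not guaranteed \citep{yao,ota}.

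Related work does not settle these questions. For a univariate density estimate, spurious modes appear at $h\asymp n^{-1/5}$ \citep{mmf}, which is also the optimal bandwidth order for estimating a mode under two derivatives \citep{donoho}. In growing dimension, exact risks are known for convex losses \citep{elk}, and optimal rates are known for robust low-rank tensor regression \citep{shen}. \citet{mei} show that the landscape of a fixed smooth nonconvex loss resembles its population version when $n\gg d\log d$, and \citet{mbr} obtain rates for the maximum score estimator. Here the loss sharpens with $n$, and at $nh^5\asymp d$ the noise in the Hessian is as large as its mean.

This paper gives an exact description of that regime, for Gaussian predictors and under Assumptions (A1)--(A4) below. First, we derive a Gaussian limit law for Lipschitz functionals of the estimation error at every $\lambda=\lim nh^5/d\in(0,\infty)$. It yields the exact loss, entrywise intervals with correct average coverage, and the errors of the mode subspaces. The classical variance formula remains exact down to an explicit constant $\lambda_c$ and fails below it. Second, for $\lambda>\lambda_c$ we prove that every stationary point near the truth is asymptotically equivalent to the global maximizer. Finally, for $\lambda<\lambda_c$ we prove that the maximizer is chaotic under small changes of the sample and that no stable procedure approximately attains the maximum. The error distribution enters only through two averages, whatever its dependence on the covariates. For the bandwidth $h\asymp n^{-1/7}$ of \citet{han}, the transition already occurs at $d\asymp n^{2/7}$.

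The proofs reduce the problem to an isotropic Gaussian field in a quadratic well. That model and its transition come from statistical physics \citep{mp,fyo,fs}, as does the predicted Hessian at its optimum \citep{fld}. Rigorous results include those of \citet{xu} on its simple phase and of \citet{bk} on its free energy and radius. We use the ground state formula of \citet{cs} and \citet{jt}. We also borrow the interpolation of \citet{cck}, a perturbation argument for near-maxima \citep{chat,dez}, the counting of approximate critical points \citep{hs1}, and the use of instability to exclude algorithms \citep{gam,hs2}. \citet{gjk} make a related use of spin glasses in rank-one matrix estimation. What is new here is the threshold for modal regression, together with a reduction that carries the stationary points and the stability of the Gaussian model over to heteroscedastic regression data.

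Tensor notation follows \citet{kolda}. The letters $c,C$ denote positive constants free of $n$, and $B_R$ is the closed ball of radius $R$ about the origin.

\section{Modal Tensor Regression in Growing Dimension}

Consider $n$ independent copies of $(Y,\Z,\X)$, where $\Z\in\R^{p_z}$, $\X\in\R^{p_1\times\cdots\times p_m}$ and
\[
Y=\alpha_0+\gamma_0^\top\Z+\langle\B_0,\X\rangle+\varepsilon .
\]
The conditional density $g(e\mid\X,\Z)$ of $\varepsilon$, abbreviated $g(e)$, has its mode at zero. The coefficient belongs to a set $\mathcal M$ of one of two kinds.
\begin{itemize}[leftmargin=2.8em]
\item[(L)] $\mathcal M$ is a given linear space of dimension $d$. We put $\T_0=\mathcal M$ and $s_n=1$.
\item[(T)] $\mathcal M$ consists of the tensors of Tucker rank at most $(r_1,\dots,r_m)$, which is the rank of $\B_0$. The tangent space $\T_0$ at $\B_0$ has dimension $d=\prod_kr_k+\sum_kr_k(p_k-r_k)$. We write $s_{k1}\ge\dots\ge s_{kr_k}>0$ for the singular values of $\B_{0(k)}$ and put $s_n=\min(1,s_{1r_1},\dots,s_{mr_m})$.
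\end{itemize}
Case (L) includes vector regression and the oracle reduced model of \citet{han}. In case (T) the mode subspaces are estimated by the same objective as the core. We do not analyze their estimation by partial least squares.

Let $\Sig=\Cov(\vc\X)$ and $\V=(1,\Z^\top,(\Sig^{-1/2}\vc\X)^\top)^\top$. We identify $\theta=(\alpha,\gamma,\B)$ with the vector $(\alpha,\gamma,\Sig^{1/2}\vc\B)$. The linear predictor is then $\theta^\top\V$, and
\[
\|\theta\|^2=\alpha^2+\|\gamma\|^2+(\vc\B)^\top\Sig\vc\B .
\]
Let $\phi$ be the standard normal density and $\phi_h(x)=\phi(x/h)/h$. For a constant $K$, the estimator $\widehat\theta$ maximizes
\[
Q_{n,h}(\theta)=\frac1n\sum_{i=1}^n\phi_h(Y_i-\theta^\top\V_i)
\quad\text{over}\quad
\Theta=\{\theta:\B\in\mathcal M,\ \|\theta\|\le K\}.
\]
Near its maximum the objective varies on the scale $h^2$, so we define the set of approximate maximizers by
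\[
\cS_n(\eta)=\{\theta\in\Theta:Q_{n,h}(\theta)\ge Q_{n,h}(\widehat\theta)-\eta h^2\}.
\]

\section{Modal EM Algorithm and the Critical Bandwidth}

Algorithm~\ref{alg} recalls the iteration of \citet{yao}. In case (T) its M-step is itself a low-rank problem. Our guarantee applies equally to any ascent method whose limit points are stationary, meaning that $\nabla Q_{n,h}$ is orthogonal there to the tangent space of $\Theta$.

\begin{algorithm}[ht]
\caption{Modal EM Algorithm}\label{alg}
\begin{algorithmic}[1]
\State Choose $\theta^{(0)}\in\Theta$, and repeat the next two steps for $l=0,1,\dots$
\State E-step: set $\pi_i=\phi_h(Y_i-\V_i^\top\theta^{(l)})$.
\State M-step: let $\theta^{(l+1)}$ minimize $\sum_i\pi_i(Y_i-\V_i^\top\theta)^2$ over $\Theta$.
\end{algorithmic}
\end{algorithm}

Let $\bar g=\lim\E g(0)$, $\kappa=-\lim\E g''(0)$ and $\lambda=\lim nh^5/d$. Define
\[
\lambda_c=\frac{3\bar g}{8\sqrt\pi\,\kappa^2},\qquad \sigma^2=\frac{\lambda_c}{\lambda}.
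\]
The critical bandwidth is thus $(\lambda_cd/n)^{1/5}$. For standard normal errors, $\lambda_c=3\sqrt2/8$.

The fixed-dimensional theory gives $\widehat\theta$ the covariance $\nu_2\J^{-1}\boldsymbol L\J^{-1}/(nh^3)$. Here $\nu_2=1/(4\sqrt\pi)$, and the matrices $\J=-\E[g''(0)\V\V^\top]$ and $\boldsymbol L=\E[g(0)\V\V^\top]$ are restricted to $\T=\R^{1+p_z}\oplus\T_0$. The proof of Lemma~\ref{lem2} shows that their quadratic forms are asymptotically $\kappa\|\cdot\|^2$ and $\bar g\|\cdot\|^2$ on a subspace of codimension $o(d)$. The classical prediction for the squared error is therefore
\[
\frac{\nu_2\bar g\,d}{\kappa^2nh^3}\sim\frac23\sigma^2h^2 .
\]

To state the true value, let $(\chi,y_0)=(1,0)$ if $\sigma\le1$. If $\sigma>1$, let $(\chi,y_0)\in(0,1)\times(0,\infty)$ solve
\begin{equation}\label{system}
\frac{y_0}{\chi}=\sigma^2\int_0^{y_0}\frac{dy}{(1+y)^{5/2}},\qquad
y_0^2\,\frac{\chi-1-\log\chi}{(1-\chi)^2}=\sigma^2\int_0^{y_0}\frac{y\,dy}{(1+y)^{5/2}} .
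\end{equation}
Lemma~\ref{lem3} shows that the solution exists and is unique. The squared error will be asymptotic to $\rho_*h^2$, where
\begin{equation}\label{rho}
\rho_*=\frac23\sigma^2-\frac{1-\chi}{\chi}\,y_0 .
\end{equation}

For $t\in[0,1)$, a superscript $t$ marks a quantity computed after the first $\lfloor tn\rfloor$ observations are replaced by independent copies. An estimator $\widetilde\theta$ is \emph{stable} if
\[
\lim_{t\downarrow0}\limsup_{n\to\infty}\Pr\big(\|\widetilde\theta-\widetilde\theta^{\,t}\|>\epsilon h\big)=0\qquad\text{for every }\epsilon>0 .
\]
A randomized estimator uses the same seed on both samples.

\section{Theoretical Properties}

The distribution of the data may change with $n$, while $m$, $p_z$ and $K$ are fixed.

\begin{enumerate}[label=(A\arabic*),leftmargin=2.8em]
\item $d\to\infty$, $d/n\to0$ and $nh^5/d\to\lambda\in(0,\infty)$.
\item $\vc\X\sim N(0,\Sig)$, and the eigenvalues of $\Sig$ lie in $[1/K,K]$. The coordinates of $\Z$ have sub-Gaussian norm at most $K$, and $\E\V\V^\top\succeq I/K$.
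\item Almost surely, $g$ is twice continuously differentiable, $|g^{(j)}|\le K$ for $j=0,1,2$, and
\[
g(0)-g(e)\ge\min(e^2,1)/K,\qquad |g''(e)-g''(0)|\le\varpi(|e|)\qquad(e\in\R).
\]
Here $\varpi$ is fixed, bounded and nondecreasing, with $\varpi(0+)=0$. The limits $\bar g$ and $\kappa$ exist.
\item $\|\theta_0\|\le K-1$ and $h/s_n\to0$.
\end{enumerate}

These conditions imply $h\to0$. They require no separability of $\Sig$ and no independence between $\X$, $\Z$ and $\varepsilon$. The error need not be symmetric or unimodal, and need not have any moment.

Write $Q=\E Q_{n,h}$. For $u=(\theta-\theta_0)/h$, define
\[
H_n(u)=\frac{Q_{n,h}(\theta_0+hu)-Q(\theta_0)}{\kappa h^2},\qquad
G_n(u)=H_n(u)-\E H_n(u),\qquad q(u)=\frac{u^\top\J u}{2\kappa}.
\]

\begin{lemma}\label{lem1}
Under (A1)--(A4), $cI\preceq\J\preceq CI$. There is $c_0>0$ such that, for each fixed $R$, the following hold with probability tending to one, with uniform remainders.
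\begin{enumerate}[label=(\alph*)]
\item For all $\theta\in\Theta$, $-C(1+\|u\|^2)\le H_n(u)-H_n(0)\le C-c\|u\|^2$.
\item On $\T\cap B_R$, $G_n$ has Lipschitz constant $O(1)$, and $H_n=G_n-q+o(1)$.
\item Each point of $h^{-1}(\Theta-\theta_0)\cap B_R$ is within $o(1)$ of a point $\tilde u\in\T$ at which $H_n$ has the same value up to $o(1)$. The same holds with the two sets exchanged.
\item If $\theta$ is stationary and $\|\theta-\theta_0\|\le c_0s_n$, then $\|u\|\le C$ and
\[
|H_n(\tilde u+v)-H_n(\tilde u)|\le C\|v\|^{3/2}+o(1)\qquad(v\in\T\cap B_1).
\]
\end{enumerate}
\end{lemma}

We next define the limiting model. On a Euclidean space $\W$ of dimension $N$, let $G$ and $\widetilde G$ be independent centered Gaussian fields with covariance
\[
\Cov\{G(w),G(w')\}=\frac1N\,\Gamma\Big(\frac{\|w-w'\|^2}2\Big),\qquad \Gamma(y)=\frac43\sigma^2(1+y)^{-1/2}.
\]
Put
\[
H(w)=G(w)-\tfrac12\|w\|^2,\qquad H^t=H-tG+\sqrt{2t-t^2}\,\widetilde G .
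\]
A functional of two functions $f,f'$ on $\W$ is called \emph{admissible} if it has the form
\[
\Phi(f,f')=\sup_{x\in I}\inf_{y\in I'}\Big\{\sum_{l=1}^kc_lf_l(z_l(x,y))+\ell(x,y)\Big\}.
\]
Here $k$ and the $c_l$ are fixed, each $f_l$ is $f$ or $f'$, and $I,I'$ are nonempty, deterministic, uniformly bounded subsets of $\W^2$. Each $z_l$ is a fixed linear combination of the four vectors in $(x,y)$, and $\ell$ is deterministic and uniformly Lipschitz. By Gaussian concentration, $\Phi(H,H^t)=\E\Phi(H,H^t)+o_p(1)$.

\begin{lemma}\label{lem2}
Under (A1)--(A4), there is a deterministic decomposition $\T=\A\oplus\W$, with $\W\subset\T_0$ and $\dim\A=O(\sqrt d)$, such that
\[
q(a+w)=q(a)+\{\tfrac12+o(1)\}\|w\|^2\qquad(a\in\A,\ w\in\W).
\]
Put $H_{n,a}(w)=G_n(a+w)-\|w\|^2/2$. For every admissible $\Phi$ and fixed $R\ge0$ and $t$,
\[
\sup_{a\in\A\cap B_R}\Phi(H_{n,a},H^t_{n,a})=\E\Phi(H,H^t)+o_p(1).
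\]
\end{lemma}

Heteroscedasticity is thus confined to a small subspace, and each slice parallel to $\W$ behaves like the Gaussian model. The inner infimum is what allows us to treat stationary points as well as maximizers. In the next three lemmas, $N\to\infty$ and $R$ is any sufficiently large constant.

\begin{lemma}\label{lem3}
For $\sigma>1$, system \eqref{system} has a unique solution. For every $\sigma>0$, $\rho_*>0$ and $\max_{B_R}H$ converges in probability to a constant $H_*$ free of $R$. Let $F_N$ be deterministic and $1$-Lipschitz, with mean $\bar F_N$ on the sphere of radius $\sqrt{\rho_*}$. For every $\epsilon>0$ there is $\eta>0$ such that, with probability tending to one,
\[
\sup\{H(w):w\in B_R,\ |F_N(w)-\bar F_N|\ge\epsilon\}\le H_*-\eta .
\]
\end{lemma}

\begin{lemma}\label{lem4}
If $\sigma<1$, then with probability tending to one $H$ has exactly one critical point $w_*$ in $B_R$, and for all $w\in B_R$,
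\[
c\|w-w_*\|^2\le H(w_*)-H(w)\le C\|\nabla H(w)\| .
\]
\end{lemma}

\begin{lemma}\label{lem5}
If $\sigma>1$, there are $r,t_0>0$ with the following property. For each $t\in(0,t_0]$ there is $\eta>0$ such that, with probability tending to one,
\[
\sup\{H(w)+H^t(w'):w,w'\in B_R,\ \|w-w'\|\le r\}\le2H_*-\eta .
\]
\end{lemma}

We can now state the limit law. Let $\mathcal N$ be a standard Gaussian element of $(\T_0,\|\cdot\|)$. As a tensor it has covariance $\boldsymbol U(\boldsymbol U^\top\Sig\boldsymbol U)^{-1}\boldsymbol U^\top$, where the columns of $\boldsymbol U$ are a vectorized basis of $\T_0$.

\begin{theorem}\label{thm1}
Under (A1)--(A4), for all deterministic $1$-Lipschitz functions $F_n$ and all $\eta_n\to0$,
\[
\sup_{\theta\in\cS_n(\eta_n)}\Big|F_n\Big(\frac{\theta-\theta_0}h\Big)-\E F_n\Big(\sqrt{\frac{\rho_*}d}\,\mathcal N\Big)\Big|\overset p\longrightarrow0 .
\]
In particular, $\|\widehat\theta-\theta_0\|^2/h^2\to\rho_*$ in probability. This limit equals the classical value $2\sigma^2/3$ if $\lambda\ge\lambda_c$, and is strictly smaller if $\lambda<\lambda_c$.
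\end{theorem}

\begin{corollary}\label{cor}
Assume (A1)--(A4).
\begin{enumerate}[label=(\alph*)]
\item Let $\tau_j^2$ be the variance of entry $j$ of $\mathcal N$. For deterministic weights with $\sum_j\pi_j=1$ and $0\le\pi_j\le C\tau_j^2/d$, and for $z>0$,
\[
\sum_j\pi_j\mathbf 1\big\{|\widehat\B_j-\B_{0j}|\le z\,h\tau_j\sqrt{\rho_*/d}\big\}\overset p\longrightarrow\Pr\{|N(0,1)|\le z\}.
\]
\item In case (T) with $\Sig=I$, the principal angles $\vartheta_{kl}$ between the estimated and true mode-$k$ subspaces satisfy
\[
\sum_l\sin^2\vartheta_{kl}=\frac{\rho_*h^2(p_k-r_k)}d\sum_{l=1}^{r_k}s_{kl}^{-2}+o_p(h^2/s_{kr_k}^2).
\]
\end{enumerate}
\end{corollary}

Part (a) concerns average coverage. Equal weights are allowed when the $\tau_j$ are of the same order. The next two theorems show that $\lambda_c$ is also the threshold for stable computation.

\begin{theorem}\label{thm2}
Under (A1)--(A4), suppose $\lambda>\lambda_c$.
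\begin{enumerate}[label=(\alph*)]
\item There is $\eta_n\to0$ such that, with probability tending to one, every stationary point with $\|\theta-\theta_0\|\le c_0s_n$ belongs to $\cS_n(\eta_n)$.
\item For fixed $\eta\in(0,1]$ and $t\in[0,1)$,
\[
\sup\{\|\theta-\theta'\|:\theta\in\cS_n(\eta),\ \theta'\in\cS_n^t(\eta)\}\le C(\eta+t)^{1/4}h+o_p(h).
\]
Hence $\widehat\theta$ is stable, and all the points in (a) are within $o_p(h)$ of $\widehat\theta$.
\item There is $c_1>0$ such that, with probability tending to one, every limit point of Algorithm~\ref{alg} from any start with $\|\theta^{(0)}-\theta_0\|\le c_1s_n$ is one of the points in (a).
\end{enumerate}
\end{theorem}

This is not a consequence of local concavity. By \eqref{hess} in the Appendix, the Hessian of the limiting objective at the true parameter has a positive fraction of positive eigenvalues throughout $\lambda_c<\lambda<4\lambda_c$.

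\begin{theorem}\label{thm3}
Under (A1)--(A4), suppose $\lambda<\lambda_c$. There are $r_0,t_0>0$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item For each $t\in(0,t_0]$ there is $\eta>0$ such that, with probability tending to one,
\[
\|\theta-\theta'\|\ge r_0h\qquad\text{for all }\theta\in\cS_n(\eta),\ \theta'\in\cS_n^t(\eta).
\]
\item For every $\eta>0$, $\cS_n(\eta)$ has diameter at least $r_0h$ with probability tending to one.
\item Every stable estimator satisfies $\lim_{\eta\downarrow0}\limsup_n\Pr\{\widetilde\theta\in\cS_n(\eta)\}=0$.
\end{enumerate}
\end{theorem}

The constant $r_0$ does not shrink with $t$, whereas the whole estimation error is about $\sqrt{\rho_*}h$. Part (c) concerns the value of the objective. It is not a lower bound on running time or on the statistical error of other estimators. All proofs are in Appendix A.

\section{Conclusion}

Under (A1)--(A4), the condition $nh^5\to\infty$ has a sharp counterpart in growing dimension, namely $\lim nh^5/d>\lambda_c$. Above this value the classical variance formula is exact, the estimator is stable, and MEM started near the truth is asymptotically equivalent to global maximization. Below it the Gaussian description of the error persists with the variance \eqref{rho}, but the maximizer is chaotic.

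Several cases remain open. We have not treated non-Gaussian predictors, the limit $\lambda=0$, or stability exactly at $\lambda_c$. Theorem~\ref{thm1} does not give the law of one prespecified entry, which may depend on the form of the heteroscedasticity. It would also be useful to identify the stationary point that MEM reaches below the threshold.

\appendix
\section{Proofs of Lemmas and Theorems}

\subsection{Proof of Lemma 1}
\begin{proof}
\emph{Step 1: The population objective.}
By (A3), $g'(0)=0$ and $2/K\le-g''(0)\le K$, so $cI\preceq\J\preceq CI$. With an independent $\zeta\sim N(0,1)$,
\[
Q(\theta_0+\Delta)=\E g(\Delta^\top\V+h\zeta)=\E g(\Delta^\top\V)+O(h^2).
\]
The vector $\V$ is sub-Gaussian. The Paley--Zygmund inequality therefore gives $\E\min\{(\Delta^\top\V)^2,1\}\ge c\|\Delta\|^2$ for $\|\Delta\|\le2K$. For such $\Delta$,
\begin{equation}\label{pop1}
c\|\Delta\|^2-Ch^2\le Q(\theta_0)-Q(\theta_0+\Delta)\le C(\|\Delta\|^2+h^2).
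\end{equation}
Since $|g'(e)-g''(0)e|\le|e|\varpi(|e|)$, H\"older's inequality also gives, uniformly in $n$,
\begin{equation}\label{pop2}
\nabla Q(\theta_0+\Delta)=-\J\Delta+o(h+\|\Delta\|)\qquad\text{as }h+\|\Delta\|\to0 .
\end{equation}

\step{Step 2: The gradient process.}
In case (L), let $\mathcal C=\T$. In case (T), let $\mathcal C$ be the cone of parameters whose tensor part has Tucker rank at most $(4r_1,\dots,4r_m)$. Unit tensors of rank at most $(r'_k)$ have an $\epsilon$-net of size at most $\{3(m+1)/\epsilon\}^{\prod r'_k+\sum p_kr'_k}$ \citep{rss}. Since $r_k^2\le\prod_lr_l$, the set $\mathcal C\cap B_R$ has an $\epsilon$-net of log-size at most $Cd\log(CR/\epsilon)$ for $\epsilon\le R$.

For $z=(u,v)$ with $\|v\|\le1$, put $D(z)=v^\top\nabla G_n(u)$. This is $-(\kappa h^3)^{-1}$ times the centered sample mean of $f_z=\phi'(\varepsilon/h-u^\top\V)\,v^\top\V$. Integrate first over $\varepsilon$, using $g\le K$ and $\|\phi'(\cdot-x)-\phi'\|_{L^k}\le C|x|$. This yields
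\[
\E|f_z-f_{z'}|^k\le h\,k!\,(C\|z-z'\|)^k\qquad(k\ge2).
\]
Bernstein's inequality and $nh^3\ge nh^5\ge cd$ now give
\[
\Pr\{|D(z)-D(z')|>Cy\|z-z'\|\}\le2e^{-dy}\qquad(y\ge1).
\]
For $i\ge1$ and $j\ge0$, take a $2^{-j}$-net of $(\mathcal C\cap B_{2^i})\times(\mathcal C\cap B_1)$ of log-size at most $Cd(i+j)$. Apply the last bound with $y=C'(i+j)$ to all pairs from levels $j$ and $j+1$. At level zero, apply it also to the pairs $(u,v),(u,0)$. For large $C'$ the failure probabilities sum to $o(1)$. Summing along chains, we obtain
\begin{equation}\label{grad}
|v^\top\nabla G_n(u)|\le C\log R,\qquad
|v^\top\{\nabla G_n(u)-\nabla G_n(u')\}|\le C\|u-u'\|^{1/2}\log R,
\end{equation}
simultaneously for all $R\ge2$, $u,u'\in\mathcal C\cap B_R$ and $v\in\mathcal C\cap B_1$. In particular, $|G_n(u)-G_n(0)|\le C\|u\|\log(2+\|u\|)$ on $\mathcal C$. With \eqref{pop1} and \eqref{pop2}, this proves (a) and (b).

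\step{Step 3: Curvature of the model.}
Let $\B,\B'\in\mathcal M$ be within $cs_n$ of $\B_0$, let $T_\B$ be the tangent space at $\B$, and let $\Delta\in T_\B\cap B_{cs_n}$. Then
\begin{equation}\label{flat}
\operatorname{dist}(\B'-\B,T_\B)\le C\|\B'-\B\|^2/s_n,\qquad
\operatorname{dist}(\B+\Delta,\mathcal M)\le C\|\Delta\|^2/s_n .
\end{equation}
These bounds are trivial in case (L) and standard in case (T) \citep[cf.][]{koch}. We recall the argument in the Frobenius norm, which is equivalent to $\|\cdot\|$.

In its singular bases, $\B_{(k)}=\operatorname{diag}(S,0)$. Let $E_{11},E_{12},E_{21},E_{22}$ be the corresponding blocks of $(\B'-\B)_{(k)}$. The rank constraint forces $E_{22}=E_{21}(S+E_{11})^{-1}E_{12}$. The normal space is an orthogonal sum of subspaces, each contained in the $(2,2)$ block of some mode. This gives the first bound.

For the second, write $\B=[\![\mathcal D;W_1,\dots,W_m]\!]$ with orthonormal $W_k$. Then $\Delta$ is the linear part of $[\![\mathcal D+\dot{\mathcal D};W_1+\dot W_1,\dots,W_m+\dot W_m]\!]$ for some increments with $W_k^\top\dot W_k=0$. The summands of this linear part are orthogonal. Hence $\|\dot{\mathcal D}\|_F$, $\|\dot W_k\mathcal D_{(k)}\|_F$ and $s_n\|\dot W_k\|_F$ are all $O(\|\Delta\|)$, which bounds the remaining terms.

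By \eqref{flat}, the two points in (c) can be chosen $O(h/s_n)$ apart. Each has Tucker rank at most $(2r_k)$, so their span lies in $\mathcal C$. Part (c) follows from \eqref{pop2} and \eqref{grad}.

\step{Step 4: Stationary points.}
By \eqref{flat}, some $u'$ tangent at $\theta$ satisfies $\|u'-u\|\le Cc_0\|u\|$. If $c_0$ is small, \eqref{pop2} and \eqref{grad} give
\[
0=u'^\top\nabla H_n(u)\le\|u\|\{C\log(2+\|u\|)-c\|u\|\},
\]
so $\|u\|\le C$. For $v\in\T\cap B_1$, choose $\theta'\in\Theta$ with $\theta'=\theta_0+hv+O(h^2/s_n)$. Both $\theta'-\theta$ and $\theta_0-\theta$ are within $O(h^2/s_n)$ of the tangent space at $\theta$. Hence $v$ is within $o(1)$ of a vector $v'$ in that space, and $v-v'\in\mathcal C$. By \eqref{pop2} and \eqref{grad}, $v^\top\nabla H_n(u)=o(1)$, and then $v^\top\nabla H_n(\tilde u)=o(1)$. Integrating the H\"older bound in \eqref{grad} proves (d).
\end{proof}

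\subsection{Proof of Lemma 2}
\begin{proof}
\emph{Step 1: A subspace on which the errors look homoscedastic.}
Choose a maximal orthonormal family $v_1,\dots,v_l$ in $\T_0$ whose members satisfy
\[
\Var\E[g(0)\mid v_j^\top\V]+\Var\E[g''(0)\mid v_j^\top\V]>d^{-1/2}.
\]
The variables $v_j^\top\V$ are independent, so Bessel's inequality gives $l\le2K^2\sqrt d$. Let $\W$ be the orthogonal complement of the family in $\T_0$. By maximality, for all $w\in\W$ and all functions $f$,
\begin{equation}\label{homog}
|\Cov\{g(0),f(w^\top\V)\}|+|\Cov\{g''(0),f(w^\top\V)\}|\le2d^{-1/4}\|f(w^\top\V)\|_{L^2}.
\end{equation}
Taking $f(x)=x^2$ gives $q(w)=\{1/2+o(1)\}\|w\|^2$. Let $\A$ be the $\J$-orthogonal complement of $\W$ in $\T$. The first assertion follows, and $N=\dim\W\sim d$.

Substituting $e=hx$ in the integral over $\varepsilon$ gives, uniformly on bounded sets,
\[
d\Cov\{G_n(u),G_n(u')\}=\frac1{\kappa^2\lambda}\E\big[g(0)\,\phi_{\sqrt2}\{(u-u')^\top\V\}\big]+o(1).
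\]
If $u-u'=w\in\W$, then by \eqref{homog} this equals
\begin{equation}\label{covlim}
\frac{\bar g}{\kappa^2\lambda}\{2\pi(2+\|w\|^2)\}^{-1/2}+o(1)=\Gamma(\|w\|^2/2)+o(1).
\end{equation}
The cross-covariance of $G_n$ and $G_n^t$ carries the extra factor $1-\lfloor tn\rfloor/n$. Thus on each slice $a+\W$ the covariances match those of $(H,H^t)$ up to $o(1/d)$.

\step{Step 2: A finite comparison.}
Let $\Phi_0(x)=\max_j\min_k(x_{jk}+\ell_{jk})$ involve $e^{O(d)}$ indices. Let $S^*$ be a centered Gaussian array with variances $O(1/d)$. Let $S$ be a centered array whose covariances differ from those of $S^*$ by $o(1/d)$, uniformly. Suppose that $S$ is Gaussian, or that $S=\sum_i\zeta_i$ with independent centered terms satisfying
\begin{equation}\label{third}
\max_i\|\zeta_i\|_\infty=o(1/d),\qquad\sum_i\max_{j,k}\E|\zeta_{ijk}|^3=o(d^{-2}).
\end{equation}
We claim that $\Phi_0(S)=\E\Phi_0(S^*)+o_p(1)$.

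Fix $b\ge1$, put $\beta=bd$, and define
\[
F(x)=\beta^{-1}\log\sum_j\Big\{\sum_ke^{-\beta(x_{jk}+\ell_{jk})}\Big\}^{-1}.
\]
Then $|F-\Phi_0|\le C/b$. The numbers $\pi_{jk}=\partial_{jk}F$ form a probability distribution. Write $\langle\cdot\rangle$ for its mean and $\langle\cdot\rangle_j$ for its conditional mean given $j$. The derivative of $\pi_{jk}$ in direction $y$ is $\beta\pi_{jk}(2\langle y\rangle_j-\langle y\rangle-y_{jk})$. A shift by $y$ therefore changes each weight by a factor at most $e^{4\beta\|y\|_\infty}$. Let $\Psi=f(F-\E\Phi_0(S^*))$, where $f$ has three bounded derivatives. By the inequalities of H\"older and Jensen, the entries of $\nabla^2\Psi$ have absolute sum at most $C\beta$, and
\[
|\nabla^3\Psi[y_1,y_2,y_3]|\le C\beta^2\prod_{l=1}^3\langle|y_l|^3\rangle^{1/3}.
\]

Take $S$ and $S^*$ independent, and set $x_s=\sqrt s\,S+\sqrt{1-s}\,S^*$. Gaussian integration by parts gives
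\[
2\frac{\partial}{\partial s}\E\Psi(x_s)=s^{-1/2}\E\nabla\Psi(x_s)[S]-\E\tr\{\nabla^2\Psi(x_s)\Cov S^*\}.
\]
Replacing $\Cov S^*$ by $\Cov S$ costs $o(\beta/d)=o(1)$. For Gaussian $S$ the two terms then cancel. Otherwise, write the second term as $\sum_i\E\nabla^2\Psi(x_s)[\zeta_i',\zeta_i']$, with independent copies $\zeta'_i$. Expand the $i$th summands of both terms about $x_s-\sqrt s\,\zeta_i$. The first-order term has mean zero, and the second-order terms cancel. In the remainders, the weights are at most twice those at $x_s-\sqrt s\,\zeta_i$, which are independent of $(\zeta_i,\zeta_i')$. The total remainder is thus at most $C\beta^2\sum_i\max_{j,k}\E|\zeta_{ijk}|^3=o(1)$.

Hence $\E\Psi(S)-\E\Psi(S^*)\to0$. The claim follows from Gaussian concentration of $\Phi_0(S^*)$ on letting $b\to\infty$.

\step{Step 3: Conclusion.}
Replace $I$, $I'$ and $\A\cap B_R$ by $\epsilon$-nets. By Lemma~\ref{lem1}(b) and its Gaussian analogue \eqref{deriv} below, this changes both sides by $O(\epsilon)+o_p(1)$. The resulting array has summands bounded by $C/(nh^3)=O(h^2/d)$. Their third moments sum to $O\{nh/(nh^3)^3\}=O(h^2/d^2)$, so \eqref{third} holds.

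Include $a$ in the outer maximum. By Step 2, we may replace $(G_n,G_n^t)$ by a Gaussian pair with exactly the same covariance and take expectations. For each $a$, the functional is then sub-Gaussian about its mean with variance proxy $O(1/d)$. There are only $e^{O(\sqrt d)}$ values of $a$, so $\E\max_a=\max_a\E+o(1)$. By \eqref{covlim} and the Gaussian case of Step 2, each of these expectations is that of the discretized $\Phi(H,H^t)$ up to $o(1)$, uniformly in $a$. Let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Lemma 3}
\begin{proof}
\emph{Step 1: Basic properties of $G$.}
We have $\Gamma(y)=\int e^{-\omega^2y}\mu(d\omega)$, where $\mu$ is a multiple of a Gaussian measure on $\R$. Hence $G$ exists, is smooth and stationary, and has rotation-invariant law. Differentiating the covariance shows that $\nabla G(w)$ and $\nabla^2G(w)$ are independent, with
\begin{equation}\label{hess}
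\nabla G(w)\sim N\Big(0,\frac{2\sigma^2}{3N}I\Big),\qquad
\nabla^2H(w)\overset d=\sigma\Xi-zI,\quad z\sim N\Big(1,\frac{\sigma^2}N\Big).
\end{equation}
Here $\Xi$ is independent of $z$ and belongs to the Gaussian orthogonal ensemble with off-diagonal variance $1/N$. The spectral distribution of $\sigma\Xi$ converges to the semicircle law $\nu$ on $[-2\sigma,2\sigma]$. The chaining used for \eqref{grad} gives, with probability tending to one,
\begin{equation}\label{deriv}
\max_{0\le k\le3}\sup_{B_R}\|\nabla^kG\|_{\rm op}\le C\log R\qquad\text{for all }R\ge2 .
\end{equation}

\step{Step 2: The maximum on a sphere.}
Consider a centered Gaussian field on the unit sphere of $\R^N$ with covariance $\xi(w^\top w')/N$, where $\xi$ is a polynomial with nonnegative coefficients. By Theorem 1 of \citet{cs} (see also \citealp{jt}), its maximum converges in probability to
\[
\frac12\min_\varphi\Big\{\xi'(0)\varphi(0)+\int_0^1\Big(\xi''\varphi+\frac1\varphi\Big)\Big\},
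\]
where $\varphi$ ranges over positive, continuous, nonincreasing, concave functions. The linear part of the field acts as their external field, by rotation invariance, and the constant part is negligible. When $\xi'(0)>0$, the formula extends by truncation to power series with geometrically decaying coefficients. Indeed, the discarded field has a uniformly small expected supremum, the second derivatives converge uniformly, and the minimizers are bounded by $C/\xi'(0)$.

Apply this with $\xi(x)=\Gamma\{\rho(1-x)\}$, and substitute $y=\rho(1-x)$ and $f(y)=\rho\varphi(x)$. The maximum of $G$ on $\{\|w\|^2=\rho\}$ converges to
\[
\mathcal E(\rho)=\tfrac12\min_f\{U(\rho,f)+V(\rho,f)\},
\]
where $f$ is positive, nondecreasing and concave, and
\[
U(\rho,f)=-\Gamma'(\rho)f(\rho)+\int_0^\rho\Gamma''f=-\Gamma'(0)f(0)-\int_0^\rho\Gamma'f',\qquad
V(\rho,f)=\int_0^\rho\frac1f .
\]

\step{Step 3: The minimizer.}
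Put $\psi(y)=\chi+(1-\chi)\min(y/y_0,1)$, with $\psi\equiv1$ if $\sigma\le1$. Since $\Gamma''(y)=\sigma^2(1+y)^{-5/2}$, system \eqref{system} says that $\psi^{-2}-\Gamma''$ is orthogonal to $1$ and $y$ on $[0,y_0]$. Formula \eqref{rho} then reads $\rho_*=y_0-\Gamma'(y_0)>y_0$.

A solution exists for each $\sigma>1$. The mean of the density proportional to $\{\chi+(1-\chi)x\}^{-2}$ on $[0,1]$ increases strictly from $0$ to $1/2$ as $\chi$ runs over $(0,1)$. The mean of the density proportional to $(1+y_0x)^{-5/2}$ lies in $(0,1/2)$. Equating the two means determines $\chi$ continuously from $y_0$. The first equation of \eqref{system} then gives $\sigma^2$ as a continuous function of $y_0$, with limit $1$ at zero and limit $\infty$ at infinity.

Let $\Lambda(y)=\int_0^y(\psi^{-2}-\Gamma'')$. If $\sigma\le1$, then $\Lambda\ge0$. If $\sigma>1$, then $\Lambda'$ has the sign of $\sigma^{-1}(1+y)^{5/4}-\psi(y)$. This function is strictly convex on $[0,y_0]$ and increasing afterwards. Orthogonality forces two sign changes in $(0,y_0)$, so the signs are $+,-,+$. In particular,
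\begin{equation}\label{gap}
\sigma\chi<1\qquad\text{when }\sigma>1 .
\end{equation}
Also $\Lambda(0)=\Lambda(y_0)=\int_0^{y_0}\Lambda=0$. Thus $\Lambda$ is first positive and then negative on $(0,y_0)$, and it is nonnegative afterwards.

In both cases, $\int_0^{\rho_*}\Lambda f'\ge0$ whenever $f'$ is nonnegative and nonincreasing, with equality for $f=\psi$. Since $\Lambda(\rho_*)=-\Gamma'(\rho_*)$, integration by parts gives
\[
U(\rho_*,f)-\int_0^{\rho_*}\frac f{\psi^2}=\int_0^{\rho_*}\Lambda f' .
\]
Now $1/f+f/\psi^2\ge2/\psi$, with equality only if $f=\psi$. So $\psi$ is the unique minimizer at $\rho_*$, and
\begin{equation}\label{Estar}
\mathcal E(\rho_*)=V(\rho_*,\psi)=U(\rho_*,\psi)=\tfrac23\sigma^2\chi-\int_0^{y_0}\Gamma'\psi' .
\end{equation}

\step{Step 4: The optimal radius.}
The function $\{U(\rho,\psi)+V(\rho,\psi)-\rho\}/2$ increases strictly on $[0,y_0]$. For $\rho\ge y_0$ it equals the constant
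\begin{equation}\label{Hstar}
H_*=\frac12\Big\{-\Gamma'(0)\chi-\int_0^{y_0}\Gamma'\psi'+\int_0^{y_0}\Big(\frac1\psi-1\Big)\Big\}.
\end{equation}
If $\rho\ge y_0$ and $\rho\ne\rho_*$, then $U(\rho,\psi)\ne V(\rho,\psi)$, so a multiple of $\psi$ gives a strictly smaller value. Hence $\mathcal E(\rho)-\rho/2$ has the unique maximizer $\rho_*$, with value $H_*$. This characterizes $\rho_*$ and then $\psi$, so the solution of \eqref{system} is unique. By \eqref{deriv}, the convergence on spheres is uniform in the radius, and $\max_{B_R}H\to H_*$.

\step{Step 5: Near-maximizers.}
Let $\cS(\eta)=\{w\in B_R:H(w)\ge\max_{B_R}H-\eta\}$. We write $o_\eta$ for a quantity bounded in absolute value by a deterministic function of $\eta$ that vanishes as $\eta\to0$. Statements involving $o_\eta$ hold with probability $1-o_\eta$ for all large $N$. By Step 4,
\begin{equation}\label{near}
\|w\|^2=\rho_*+o_\eta,\qquad G(w)=\mathcal E(\rho_*)+o_\eta\qquad\text{for all }w\in\cS(\eta).
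\end{equation}
Since $G+s\widetilde G$ has the law of $\sqrt{1+s^2}\,G$,
\[
\E\max_{B_R}H-\eta+s\,\E\sup_{\cS(\eta)}\widetilde G\le\E\max_{B_R}(H+s\widetilde G)\le\E\max_{B_R}H+Cs^2 .
\]
Taking $s=\sqrt\eta$ gives $\E\sup_{\cS(\eta)}\widetilde G\le C\sqrt\eta$. Apply Sudakov's inequality conditionally on $G$, followed by Markov's inequality. For each fixed $r>0$, we find that
\begin{equation}\label{entropy}
\cS(\eta)\text{ is covered by }e^{o_\eta N}\text{ balls of radius }r\text{ centered in }\cS(\eta).
\end{equation}

Take $r=\epsilon/4$ and rotate $G$ by an independent Haar matrix, which preserves its law. By \eqref{near} and concentration on the sphere, each rotated center has $|F_N-\bar F_N|\le\epsilon/2$ except with probability $2e^{-c\epsilon^2N}$. For small $\eta$, the set $\cS(\eta)$ therefore misses $\{|F_N-\bar F_N|\ge\epsilon\}$ with probability at least $1/2$. The supremum of $H$ over the latter set in $B_R$ concentrates about its mean, which proves the last assertion.
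\end{proof}

\subsection{Proof of Lemma 4}
\begin{proof}
\emph{Step 1: A determinant estimate.}
For $0<x<1/\sigma$ and $z=1/x+\sigma^2x$, the semicircle law satisfies
\begin{equation}\label{semi}
\int\frac{\nu(dy)}{z-y}=x,\qquad\int\log(z-y)\,\nu(dy)=-\log x+\frac{\sigma^2x^2}2 .
\end{equation}
Define
\[
S(z)=\int\log|z-y|\,\nu(dy)-\frac{(z-1)^2}{2\sigma^2}.
\]
The integral is continuously differentiable, has second derivative $1/(2\sigma^2)$ on $(-2\sigma,2\sigma)$, and is concave on either side. So $S$ is strictly concave. Taking $x=1$ in \eqref{semi} shows that $S$ has maximum $0$, attained at $z_*=1+\sigma^2$. Put $\delta=(z_*-2\sigma)/4>0$.

For a symmetric matrix $M$ and $\tau>0$, let
\[
\Psi(M)=\det(M^2+\tau^2I)^{1/2}\,\mathbf 1\{\lambda_{\max}(M)\ge-2\delta\}.
\]
We claim that, for some $\tau,c_2>0$ and all large $N$,
\begin{equation}\label{det}
\E\Psi(\sigma\Xi-zI)\le e^{-c_2N}.
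\end{equation}
The function $f_\tau(y)=\frac12\log(y^2+\tau^2)$ is $(2\tau)^{-1}$-Lipschitz. Given $z$, the variable $\tr f_\tau(\sigma\Xi-zI)$ is thus sub-Gaussian with bounded variance proxy. Its mean is $N\int f_\tau(y-z)\nu(dy)+o(N)$, uniformly in $z$. As $\tau\to0$, this integral converges to $\int\log|z-y|\nu(dy)$, uniformly in $z$.

On $\{|z-z_*|>\delta\}$ we have $S(z)\le-c(1+z^2)$, so this range contributes an exponentially small amount when $\tau$ is small. On $\{|z-z_*|\le\delta\}$ we have $S\le0$, and the indicator requires $\lambda_{\max}(\sigma\Xi)\ge2\sigma+\delta$. That event has probability at most $e^{-cN}$. The Cauchy--Schwarz inequality, applied given $z$, completes the proof of \eqref{det}.

\step{Step 2: Curvature at approximate critical points.}
Let
\[
\mathcal I=\int_{\W}\mathbf 1\{\|\nabla H(w)\|\le\epsilon\}\,\Psi\{\nabla^2H(w)\}\,dw .
\]
By stationarity, $\int\Pr\{\|\nabla G(w)-w\|\le\epsilon\}\,dw=\operatorname{vol}B_\epsilon$. The independence in \eqref{hess} then gives $\E\mathcal I\le e^{-c_2N}\operatorname{vol}B_\epsilon$.

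Work on the event \eqref{deriv}, and let $L$ bound the first three derivatives of $H$ on $B_{R+2}$. Suppose that some $w_0\in B_{R+1}$ has $\|\nabla H(w_0)\|\le\epsilon^2$ and that $M=\nabla^2H(w_0)$ has $\lambda_{\max}(M)\ge-\delta$. Consider the ellipsoid
\[
\{w_0+v:\|(M^2+\tau^2I)^{1/2}v\|\le(1-\sqrt\epsilon)\epsilon\},
\]
on which $\|v\|\le\epsilon/\tau$. For small $\epsilon$, each of its points satisfies
\[
\|\nabla H\|\le\epsilon^2+(1-\sqrt\epsilon)\epsilon+L\epsilon^2/\tau^2\le\epsilon,\qquad
\Psi(\nabla^2H)\ge e^{-NL\epsilon/\tau^2}\det(M^2+\tau^2I)^{1/2}.
\]
Therefore $\mathcal I\ge(1-\sqrt\epsilon)^Ne^{-NL\epsilon/\tau^2}\operatorname{vol}B_\epsilon\ge e^{-c_2N/2}\operatorname{vol}B_\epsilon$. By Markov's inequality this has vanishing probability. So, with probability tending to one,
\begin{equation}\label{wells}
w\in B_{R+1},\quad\|\nabla H(w)\|\le\epsilon^2\quad\Longrightarrow\quad\nabla^2H(w)\preceq-\delta I .
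\end{equation}

\step{Step 3: Uniqueness.}
For large $R$, \eqref{deriv} gives $w^\top\nabla H(w)<0$ whenever $R\le\|w\|\le R+1$. The ascending gradient flow thus preserves $B_{R+1}$. By \eqref{wells}, all critical points there are nondegenerate local maxima, and every trajectory converges to one of them. Their basins are disjoint relatively open sets covering a connected ball. Hence there is exactly one critical point $w_*$. It lies in $B_R$ and maximizes $H$ on $B_{R+1}$.

Let $w\in B_R$. If $\|\nabla H(w)\|$ is below a small constant, then $\nabla^2H\preceq-\delta I/2$ on a ball of fixed radius about $w$. That ball then contains a critical point within $4\|\nabla H(w)\|/\delta$ of $w$. So $\|w-w_*\|\le C\|\nabla H(w)\|$, and for larger gradients this bound is trivial. The Lipschitz property of $H$ gives the upper bound of the lemma. The lower bound follows from
\[
H(w_*)\ge H\{w+\nabla H(w)/L\}\ge H(w)+\|\nabla H(w)\|^2/(2L).\qedhere
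\]
\end{proof}

\subsection{Proof of Lemma 5}
\begin{proof}
\emph{Step 1: The Hessian at near-maximizers.}
Put $z_*=1/\chi+\sigma^2\chi$. By \eqref{gap}, $z_*>2\sigma$. Fix $\tau\in[-1,1]$ and let $\zeta\sim N(0,I_N)$. The field $G-\tau N^{-1}\tr\nabla^2G$ has covariance
\[
\frac1N\int\E\Big[\Big(1+\frac{\tau\omega^2\|\zeta\|^2}N\Big)^2e^{i\omega\zeta^\top(w-w')}\Big]\mu(d\omega)
=\frac1N\Gamma_\tau\Big(\frac{\|w-w'\|^2}2\Big)+o\Big(\frac1N\Big),
\]
where $\Gamma_\tau(y)=\int(1+\tau\omega^2)^2e^{-\omega^2y}\mu(d\omega)=\Gamma-2\tau\Gamma'+\tau^2\Gamma''$. The Gaussian comparison in the proof of Lemma~\ref{lem2}, applied on a net, allows us to drop the remainder.

The formula on spheres applies to $\Gamma_\tau$. With the same trial function $\psi$, the maximum of $H-\tau N^{-1}\tr\nabla^2G$ on $B_R$ is asymptotically at most \eqref{Hstar} with $\Gamma_\tau$ in place of $\Gamma$. By the first equation of \eqref{system}, this bound equals
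\[
H_*+\tau\Big\{\sigma^2\chi+\frac{1-\chi}{y_0}\int_0^{y_0}\Gamma''\Big\}+O(\tau^2)=H_*+\tau(z_*-1)+O(\tau^2).
\]
Taking $\tau=\pm\sqrt\eta$ shows that $-N^{-1}\tr\nabla^2H=z_*+o_\eta$ on $\cS(\eta)$.

At a fixed $w$, consider the Wasserstein-1 distance between $\nu$ and the spectral distribution of the traceless part of $\nabla^2H(w)$. By \eqref{hess} and Gaussian concentration, it exceeds any fixed $\epsilon$ with probability at most $e^{-c\epsilon^2N^2}$ for large $N$. A net and \eqref{deriv} make the distance $o_p(1)$ uniformly on $B_R$. Hence, for all $w\in\cS(\eta)$, the spectral distribution of $-\nabla^2H(w)$ is within $o_\eta$ of $\nu$ shifted by $z_*$.

Let $E_w$ be the span of the eigenvectors of $-\nabla^2H(w)$ with eigenvalue at least $\delta=(z_*-2\sigma)/2$. Let $M_w$ be the restriction of that matrix to $E_w$. By \eqref{gap}, formula \eqref{semi} applies with $x=\chi$. It follows that
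\begin{equation}\label{response}
\operatorname{codim}E_w=o_\eta N,\qquad N^{-1}\tr(M_w-\epsilon I)^{-1}\le\chi+C\epsilon+o_\eta\quad(0\le\epsilon\le\delta/2).
\end{equation}

\step{Step 2: Local response to resampling.}
Fix small $r$ and $t$, and put $s=\sqrt{2t-t^2}$. From here on $o_\eta$ may depend on $r$ and $t$, but $C$ does not. For each center $w$ in \eqref{entropy}, take a $t^2$-net of $E_w^\perp\cap B_{2r}$. For each $e$ in that net, form the convex set
\[
\mathcal K=w+e+(E_w\cap B_{2r})\subset B_R .
\]
There are $e^{o_\eta N}$ such sets, and they depend on $G$ only. Every point within $r$ of $\cS(\eta)$ is within $t^2$ of one of them.

Let $v_{\mathcal K}$ maximize $H$ on $\mathcal K$. By \eqref{deriv}, the Hessian of $H$ along $\mathcal K$ is at most $-M_w+CrI$. Write $v\in\mathcal K$ as $v_{\mathcal K}+x$, and let $\zeta_{\mathcal K}$ be the projection of $\nabla\widetilde G(v_{\mathcal K})$ on $E_w$. Optimality gives $x^\top\nabla H(v_{\mathcal K})\le0$. With $\epsilon=C(r+s)$, Taylor's formula yields
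\begin{align*}
H(v)+s\widetilde G(v)
&\le H(v_{\mathcal K})+s\widetilde G(v_{\mathcal K})+s\,\zeta_{\mathcal K}^\top x-\tfrac12x^\top(M_w-\epsilon I)x\\
&\le H(v_{\mathcal K})+s\widetilde G(v_{\mathcal K})+\tfrac12s^2\|(M_w-\epsilon I)^{-1/2}\zeta_{\mathcal K}\|^2 .
\end{align*}
Given $G$, both $\widetilde G(v_{\mathcal K})$ and the last norm are sub-Gaussian about their means with variance proxy $O(1/N)$. Take a union bound over the sets $\mathcal K$, and use \eqref{hess}, \eqref{response} and $s^2\le2t$. On all of these sets,
\[
H+s\widetilde G\le H_*+\tfrac23\sigma^2t(\chi+C\epsilon)+o_\eta .
\]
By \eqref{near}, $G\ge\mathcal E(\rho_*)-Cr-o_\eta$ on the same sets. Therefore every $w'$ within $r$ of $\cS(\eta)$ satisfies
\[
H^t(w')\le H_*-t\big\{\mathcal E(\rho_*)-\tfrac23\sigma^2\chi-C(r+\sqrt t)\big\}+o_\eta .
\]

\step{Step 3: Conclusion.}
By \eqref{Estar}, $\mathcal E(\rho_*)-\frac23\sigma^2\chi=-\int_0^{y_0}\Gamma'\psi'>0$. Choose $r$ and $t_0$ so that the braces exceed some $2c>0$ for all $t\le t_0$. Given $t$, choose $\eta$ so small that $H^t(w')\le H_*-ct$ for all such $w'$, with probability at least $1/2$. For any pair with $\|w-w'\|\le r$, either $w\notin\cS(\eta)$ or this bound applies. The supremum in the lemma is thus at most $2H_*-\min(\eta,ct)+o_p(1)$ on that event. Gaussian concentration completes the proof.
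\end{proof}

\subsection{Proof of Theorem 1 and Corollary 1}
\begin{proof}
By Lemma~\ref{lem1}(a), the rescaled points of $\cS_n(1)$ lie in a fixed ball with probability tending to one. The projections on $\A$ and $\W$ are bounded because $\J$ is well conditioned. By Lemmas~\ref{lem1}--\ref{lem3}, uniformly on bounded sets,
\begin{equation}\label{upper}
H_n(a+w)=H_{n,a}(w)-q(a)+o(1)\le H_*-q(a)+o_p(1),
\end{equation}
while $\max_{B_R}H_{n,0}=H_*+o_p(1)$. By Lemma~\ref{lem1}(c), the maximum of $H_n$ over $h^{-1}(\Theta-\theta_0)$ is therefore $H_*+o_p(1)$.

Let $\theta\in\cS_n(\eta)$ with $\eta\le1$, and write $\tilde u=a+w$. Then \eqref{upper} gives $q(a)\le C\eta+o_p(1)$. With the Lipschitz property of $G_n$, this yields, uniformly in $\theta$,
\begin{equation}\label{reduce}
\|u-w\|\le C\sqrt\eta+o_p(1),\qquad H_{n,0}(w)\ge H_*-C\sqrt\eta-o_p(1).
\end{equation}
Apply Lemma~\ref{lem2} to the supremum in Lemma~\ref{lem3}. For small $\eta$, it shows that all these $w$ satisfy $|F_n(w)-\bar F_n|<\epsilon$ with probability tending to one.

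The normalized projection of $\mathcal N$ on $\W$ is uniform on the unit sphere of $\W$. Its $L^1$ distance from $\mathcal N/\sqrt d$ tends to zero, because $N\sim d$. Hence $\bar F_n-\E F_n(\sqrt{\rho_*/d}\,\mathcal N)\to0$, which proves the first claim of the theorem. The remaining claims follow from $F_n=\|\cdot\|$ and \eqref{rho}.

For part (a) of the corollary, let $f$ be Lipschitz and put $F_n(u)=\sum_j\pi_jf(u_j\sqrt{d/\rho_*}/\tau_j)$, where the $u_j$ are the tensor entries and terms with $\pi_j=0$ are omitted. Its Lipschitz constant is at most $C(\sum_j\pi_j^2d/\tau_j^2)^{1/2}=O(1)$. Apply the theorem, and approximate the indicator of $[-z,z]$ from above and below.

For part (b), use the blocks of $(\widehat\B-\B_0)_{(k)}$ from Step 3 of the proof of Lemma~\ref{lem1}. The tangents of the principal angles are the singular values of $E_{21}(S+E_{11})^{-1}$. Thus $\sum_l\sin^2\vartheta_{kl}=\{1+o_p(1)\}\|E_{21}S^{-1}\|_F^2$. The function $s_{kr_k}\|E_{21}S^{-1}\|_F$ is $1$-Lipschitz, and the $(2,1)$ block of $\mathcal N$ is a standard Gaussian $(p_k-r_k)\times r_k$ matrix. The theorem and Gaussian concentration give the result.
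\end{proof}

\subsection{Proof of Theorem 2}
\begin{proof}
(a) Fix a small $\tau>0$. By Lemma~\ref{lem4} and \eqref{deriv}, for some $C_1$ free of $\tau$,
\[
\sup_{w\in B_R}\inf_{v\in B_1}\Big[-H(w)-C_1\frac{H(w+\tau v)-H(w)}\tau\Big]\le-H_*+C\tau+o_p(1).
\]
This functional is admissible. By Lemma~\ref{lem2}, the same bound holds for $H_{n,a}$, uniformly over bounded $a$.

Let $\theta$ be one of the stationary points in question, and write $\tilde u=a+w$. By Lemma~\ref{lem1}(d), the difference quotients of $H_{n,a}$ at $w$ are at most $C\sqrt\tau+o(1)$. Since $\tau$ is arbitrary, $H_{n,a}(w)\ge H_*-o_p(1)$, uniformly in $\theta$. Now use Lemma~\ref{lem1}(d) with $v=\tau a$, together with \eqref{upper}:
\[
-C\tau^{3/2}-o(1)\le H_n\{(1+\tau)a+w\}-H_n(a+w)\le-2\tau q(a)+o_p(1).
\]
Hence $q(a)=o_p(1)$ and $H_n(u)\ge H_*-o_p(1)$, uniformly in $\theta$. This proves (a).

(b) Lemma~\ref{lem4} gives
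\[
\sup_{w,w'\in B_R}\{H(w)+H(w')+c\|w-w'\|^2\}\le2H_*+o_p(1).
\]
By Lemma~\ref{lem2}, the same holds for $H_{n,0}$. Since $\E\sup_{B_R}|H-H^t|\le C\sqrt t$, that lemma also gives, for every $\lambda$,
\begin{equation}\label{close}
\sup_{B_R}|H_{n,0}-H^t_{n,0}|\le C\sqrt t+o_p(1).
\end{equation}
Let $w,w'$ correspond to $\theta,\theta'$ as in \eqref{reduce}. At both points, $H_{n,0}\ge H_*-C\sqrt{\eta+t}-o_p(1)$. Thus $\|w-w'\|^2\le C\sqrt{\eta+t}+o_p(1)$, which proves (b).

(c) Write $e_i(\theta)=Y_i-\theta^\top\V_i$. Convexity of the exponential gives
\[
Q_{n,h}(\theta')\ge Q_{n,h}(\theta)+\frac1{2nh^2}\sum_i\phi_h\{e_i(\theta)\}\{e_i(\theta)^2-e_i(\theta')^2\},
\]
and the two sides have the same value and gradient at $\theta'=\theta$. The M-step maximizes the right-hand side, so the objective never decreases. By Lemma~\ref{lem1}(a), all iterates satisfy $\|\theta^{(l)}-\theta_0\|\le C(c_1s_n+h)\le c_0s_n$ when $c_1$ is small and $n$ is large. The increments of the objective tend to zero. By continuity, each limit point maximizes its own lower bound over $\Theta$, and is therefore stationary.
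\end{proof}

\subsection{Proof of Theorem 3}
\begin{proof}
(a) Take $r,t_0$ from Lemma~\ref{lem5}, put $r_0=r/2$, and fix $t\in(0,t_0]$. By Lemma~\ref{lem2}, there is $\eta'>0$ such that, with probability tending to one,
\[
H_{n,0}(w)+H^t_{n,0}(w')\le2H_*-\eta'\qquad\text{for }w,w'\in B_R\text{ with }\|w-w'\|\le r .
\]
Suppose that $\theta\in\cS_n(\eta)$ and $\theta'\in\cS_n^t(\eta)$ are less than $r_0h$ apart. By \eqref{reduce}, the corresponding points have $\|w-w'\|\le r/2+C\sqrt\eta+o_p(1)$. The left-hand side above is then at least $2H_*-C\sqrt\eta-o_p(1)$. For small $\eta$ this is a contradiction.

(b) Apply \eqref{reduce} to $\widehat\theta^{\,t}$, and then use \eqref{close} and Lemma~\ref{lem1}(b,c). For $t$ small in terms of $\eta$, this gives $\widehat\theta^{\,t}\in\cS_n(\eta)$ with probability tending to one. By (a), this point is at distance at least $r_0h$ from $\widehat\theta$.

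(c) Fix $t\le t_0$, take $\eta$ from (a), and let $p_n=\Pr\{\widetilde\theta\in\cS_n(\eta)\}$. Given the shared observations and the seed, the two samples are independent and identically distributed. By Jensen's inequality and (a),
\[
p_n^2\le\Pr\{\widetilde\theta\in\cS_n(\eta),\ \widetilde\theta^{\,t}\in\cS_n^t(\eta)\}
\le\Pr\{\|\widetilde\theta-\widetilde\theta^{\,t}\|\ge r_0h\}+o(1).
\]
The same bound holds for all smaller $\eta$. Let $n\to\infty$, then $\eta\downarrow0$, and finally $t\downarrow0$. By stability, the right-hand side tends to zero.
\end{proof}

\end{document}
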